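# A Sharp Convergence Threshold for Ordered Subsets With Momentum on Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ordered subsets (OS) methods that apply Nesterov's momentum after every subset are fast in X-ray computed tomography (CT), but they sometimes blow up, and their convergence under a deterministic subset order was left open. We consider $M$ smooth convex subset costs visited in a fixed cyclic order, with steps decaying like $k^{-c}$ in the subiteration $k$. Let $q\ge1$ be the ratio of the gradient step to the momentum step; the published algorithm has $q=1$. For $1/2<c<1$, the unconstrained method converges on every problem if and only if $q\ge M/2$. Below this threshold it can diverge for every $0\le c<1$, however small the steps, even on strongly convex subsets with a common minimizer. At or above the threshold, $c=2/3$ gives a last-iterate cost error $O(n^{-4/3})$ after $n$ passes. For $q>M/2$, this rate also holds when one subset is a constraint or nonsmooth regularizer handled by a proximal step. For $1<c<2$, the published algorithm, including its projections, converges in cost under every cyclic order. Finally, when adjacent subsets differ by $O(1/M)$, the exponent of its error growth is $O(\log^2M)$ for the bit-reversal order but can be of order $M$ for the sequential order.**

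***Index Terms*—Bit-reversal order, computed tomography (CT), incremental gradient, momentum, ordered subsets, relaxation, stability.**

## I. Introduction

Iterative CT reconstruction spends most of its time on projection and back-projection. OS methods [2], [3] reduce this cost by updating the image from one of $M$ groups of views at a time. Kim, Ramani and Fessler [1] added Nesterov's momentum [4] to every such update and obtained a large initial acceleration. They also found that the combination can be unstable, and that the bit-reversal order [5] is much more stable than the sequential order. Their analysis, adapted from [6], assumes randomly drawn subsets and bounded iterates. They posed convergence under the deterministic order as an open problem.

Later work treats nearby algorithms. For smooth convex sums and a fixed order, incremental gradient methods without momentum have cost error $O(n^{-2/3})$ after $n$ passes [7]. Up to logarithms, this extends to the last iterate and to proximal terms [8]. Tran, Scheinberg and Nguyen [9] obtained $O(1/n)$, the best published rate we know for shuffling methods without variance reduction. They apply momentum only once per pass, citing error accumulation as the reason. Divergence with momentum at every update has been shown for standard step sizes [10] and for resonant data sequences [11].

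This paper determines when momentum at every subset is safe. The deciding quantity is the ratio $q$ of the two step sizes in Nesterov's method, and its critical value is exactly $M/2$. The algorithm of [1] is below this threshold as soon as $M\ge3$, and no constant reduction of its steps repairs it. Dividing only the momentum step by $M/2$ does repair it, when the steps decay like $k^{-c}$ with $1/2<c<1$. The resulting method attains $O(n^{-4/3})$ with no extra storage, no full gradients and no advance knowledge of $n$. We also prove convergence of the unmodified algorithm for $1<c<2$, which includes the value $c=3/2$ used in [1].

The closest earlier threshold concerns a single function. Pasechnyuk-Vilensky and Takáč [12] showed that stationary momentum methods need an extrapolation of half a step to accelerate on smooth strongly convex functions. Our counterexample uses tools from that work and from [13], [14]: rotating orbits, sums of spirals, and an extra coordinate for starting from rest. Our convergence proof compares queries one period apart, in the spirit of multipliers for periodic feedback systems [15]; see also [16]. Separating out the subset gradients at the minimizer follows [7]. Shortened momentum steps appear in stochastic acceleration [17], and conditions on partial sums of gradient errors appear in [18].

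Sections II and III state the problem and the algorithm. Section IV establishes the threshold. Section V treats the projected algorithm and the subset order. Section VI discusses limitations, and the appendices contain the longer proofs.

## II. Problem

We seek

$$\hat x\in\arg\min_{x\in\mathcal X}\Big\{\Psi(x)\triangleq\sum_{m=0}^{M-1}\Psi_m(x)\Big\},\tag{1}$$

where $\mathcal X\subseteq\mathbb R^{N_p}$ is closed and convex and a minimizer exists. Except in Section IV-B, each $M\Psi_m$ is convex on $\mathbb R^{N_p}$ and $L$-smooth, meaning that its gradient is $L$-Lipschitz. In penalized weighted least squares (PWLS) reconstruction, $\Psi_m(x)=\frac12\|y_m-A_mx\|_{W_m}^2+R(x)/M$ and $\mathcal X$ is the nonnegative orthant.

Let $D\succ0$ be a diagonal majorizer, such as the one in [3]:

$$\Psi(x')\le\Psi(x)+\langle\nabla\Psi(x),x'-x\rangle+\tfrac12\|x'-x\|_D^2.\tag{2}$$

An *order* is a permutation $\pi$ of $\{0,\dots,M-1\}$, repeated in every pass. Subiteration $k$ uses $f_k\triangleq M\Psi_{\pi(k\bmod M)}$. *Convergence* means $\Psi(x_k)\to\Psi(\hat x)$.

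Every convex $L$-smooth function $f$ satisfies [19, Th. 2.1.5]

$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac1{2L}\|\nabla f(x')-\nabla f(x)\|^2.\tag{3}$$

## III. OS-Momentum Algorithms

Fix $0\le c<2$ and a diagonal matrix $\Gamma\succ0$. As in [1, eqs. (18), (19)], set

$$\Gamma_k=D+(k+2)^c\Gamma,\qquad \alpha_kt_k^2=T_k\triangleq\sum_{l=0}^kt_l,\qquad t_k>0.\tag{4}$$

Here $\alpha_k$ is the largest entry of $\Gamma_k\Gamma_{k-1}^{-1}$, and $\Gamma_{-1}=\Gamma_0$. We set $t_k=T_k=0$ for $k<0$. Let $\mathcal P_k$ be the projection onto $\mathcal X$ in the norm $\|\cdot\|_{\Gamma_k}$. For the orthant, this is clipping.

**TABLE I. OS-momentum with step ratio $q\ge1$**

| Line | Operation |
|---|---|
| 1 | Initialize $x_0=v_0=z_0\in\mathcal X$. |
| 2 | For $k=0,1,\dots$ |
| 3 | $\quad g_k=\nabla f_k(z_k)$ |
| 4 | $\quad x_{k+1}=\mathcal P_k[z_k-\Gamma_k^{-1}g_k]$ |
| 5 | $\quad v_{k+1}=\mathcal P_k[z_0-(q\Gamma_k)^{-1}\sum_{l=0}^kt_lg_l]$ |
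| 6 | $\quad z_{k+1}=(T_kx_{k+1}+t_{k+1}v_{k+1})/T_{k+1}$ |

For $q=1$, Table I is OS-mom3 of [1] with a deterministic order. If also $c=0$, it is OS-mom2 with majorizer $D+\Gamma$, which coincides with OS-mom1 when there are no constraints. Line 6 gives the identity

$$T_kz_k-T_{k-1}z_{k-1}=t_kv_k+T_{k-1}(x_k-z_{k-1}).\tag{5}$$

*Lemma 1:* For an absolute constant $C$,

$$1\le\alpha_k\le1+\frac C{k+1},\qquad\frac{k+1}C\le t_k\le k+1,\qquad|t_{k+1}-t_k|\le C.$$

Moreover, $t_{k+1}-2t_k+t_{k-1}=O(k^{-2})$.

*Proof:* For $k\ge1$, we have $\alpha_k=(d_*+(k+2)^c)/(d_*+(k+1)^c)$, where $d_*=\min_jD_{jj}/\Gamma_{jj}$. This gives the first bound. It also shows that $y_k=\alpha_k^{-1/2}\in[2/3,1]$ has first and second differences $O(k^{-2})$ and $O(k^{-3})$.

Put $\tau_k=\sqrt{T_k}$. Then $t_k=y_k\tau_k$ and

$$\tau_k-\tau_{k-1}=\frac{y_k}{1+\sqrt{1-y_k/\tau_k}}\in[1/3,1].$$

The next two bounds follow, since $(1-y_k)\tau_k$ is bounded. The display also shows that $\tau_k$ has second difference $O(k^{-2})$. The product rule for differences gives the last claim. ∎

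## IV. The Threshold $q=M/2$

The intuition is as follows. On a slowly rotating trajectory, the gradient step acts as a look-ahead of $q$ subiterations. A convex function queried once every $M$ subiterations can return gradients that lag by up to $M/2$ subiterations. A net lag feeds energy into the rotation.

### A. Convergence at and Above the Threshold

*Theorem 1:* Let $\mathcal X=\mathbb R^{N_p}$ and $1/2<c<2$. Suppose that $q\ge M/2$ or $c>1$. For every order, every $\Gamma\succ0$ and every initial point, Table I satisfies

$$\Psi(x_k)-\Psi(\hat x)=O\big(k^{-\min\{2-c,\,2c\}}\big).\tag{6}$$

The constant may depend on the problem, the parameters and the initial point.

*Proof:* See Appendix A. ∎

With $q\ge M/2$ and $c=2/3$, the error after $n$ passes is $O(n^{-4/3})$. Neither subset balance nor boundedness of the iterates is assumed.

### B. Constraints and Nonsmooth Regularizers

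Now allow the last function in the order, $f_{M-1}$, to be any closed proper convex function. For example, it may be total variation plus the indicator of the orthant. The other $M-1$ functions remain convex and smooth, and $D$ may be any positive diagonal matrix.

Omit the projections from Table I. Whenever $k\equiv M-1\pmod M$, replace lines 3 and 4 by an incremental proximal step [20]:

$$x_{k+1}=\arg\min_x\big\{f_k(x)+\tfrac12\|x-z_k\|_{\Gamma_k}^2\big\},\qquad g_k=\Gamma_k(z_k-x_{k+1}).\tag{7}$$

*Theorem 2:* If $1/2<c<1$ and $q>M/2$, this algorithm satisfies (6) at the ends of passes, $k=nM$.

*Proof:* See Appendix A. ∎

### C. Divergence Below the Threshold

*Theorem 3:* Let $1\le q<M/2$, $0\le c<1$ and $L>0$. Let $D$ and $\Gamma$ be any positive multiples of the identity, and fix any order. There are $L$-smooth, strongly convex functions $M\Psi_m$ on $\mathcal X=\mathbb R^5$, satisfying (2) and having a common minimizer, and an initial point such that

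$$\Psi(x_k)-\Psi(\hat x)\ge\exp(\kappa k^{1-c})$$

for some $\kappa>0$ and all large $k$.

*Proof:* See Appendix C. ∎

The steps may be arbitrarily small compared with $1/L$. The common minimizer shows that inconsistent data are not the cause of this divergence.

*Corollary 1:* Let $1/2<c<1$ and $q\ge1$. The unconstrained algorithm converges for all smooth convex problems, all admissible $D,\Gamma$ and all initial points if and only if $q\ge M/2$. For $q=1$, this means $M\le2$.

*Proof:* Combine Theorems 1 and 3. ∎

## V. Relaxation and the Ordering of Subsets

### A. A Deterministic Bound With Projections

Call a map $s:\mathcal X\to\mathbb R^{N_p}$ *$(S,\Delta)$-bounded* if, for all $x,x'\in\mathcal X$,

$$\|s(x)-s(x')\|\le\Delta\|x-x'\|,\qquad\|s(x)\|^2\le S^2+\Delta\big(\Psi(x)-\Psi(\hat x)\big).\tag{8}$$

An order is *$(S,\Delta)$-balanced* if every partial sum $s_k\triangleq\sum_{l<k}(\nabla f_l-\nabla\Psi)$ is $(S,\Delta)$-bounded.

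Every order is balanced with $\Delta=4LM^2$ and $S^2=2\max_k\|s_k(\hat x)\|^2$. Indeed, $s_k$ is a combination of $\nabla f_0,\dots,\nabla f_{M-1}$ with coefficients in $[-1,1]$. Also, (3) and the optimality of $\hat x$ give

$$\sum_{m=0}^{M-1}\|\nabla f_m(x)-\nabla f_m(\hat x)\|^2\le2LM\big(\Psi(x)-\Psi(\hat x)\big).$$

Write $\beta_k\triangleq\|(\Gamma_k-D)^{-1}\|=(k+2)^{-c}\|\Gamma^{-1}\|$.

*Theorem 4:* For any closed convex $\mathcal X$, any $q\ge1$ and any $(S,\Delta)$-balanced order, Table I satisfies

$$\Psi(x_{k+1})-\Psi(\hat x)\le\frac{C\exp\big(C\Delta\sum_{l\le k}\beta_l\big)}{(k+1)^2}\Big[q\|x_0-\hat x\|_{\Gamma_k}^2+S^2\sum_{l\le k}(l+1)^2\beta_l\Big],\tag{9}$$

where $C$ is an absolute constant.

*Proof:* See Appendix B. ∎

*Corollary 2:* Let $q=1$.

(a) For $1<c<2$ and every order, the projected algorithm converges at the rate $O(k^{c-2}+k^{1-c})$.

(b) Let the order be $(S,\Delta)$-balanced with $\Delta>0$. Put $K=nM$ and $R_0=\|x_0-\hat x\|>0$. With $c=0$ and $\Gamma=(\Delta K+SK^{3/2}/R_0)I$,

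$$\Psi(x_K)-\Psi(\hat x)\le C\Big[\frac{\|x_0-\hat x\|_D^2}{(nM)^2}+\frac{\Delta R_0^2}{nM}+\frac{SR_0}{\sqrt{nM}}\Big].$$

*Proof:* Substitute into (9). ∎

Part (a) answers the question in [1]. By Theorem 3, it cannot be extended to any $c<1$ when $M\ge3$. Part (b) gives the $M^2$ acceleration anticipated there, for as long as its first term dominates.

### B. Bit-Reversal and Sequential Orders

In CT, consecutive subsets differ by a small rotation. To model this, call the subsets *$(S_0,\Delta_0)$-regular* if each map $M^2(\nabla\Psi_{m+1}-\nabla\Psi_m)$, $0\le m\le M-2$, is $(S_0,\Delta_0)$-bounded.

*Lemma 2:* If $M=2^J\ge2$ and the subsets are $(S_0,\Delta_0)$-regular, the bit-reversal order is $(JS_0,J^2\Delta_0)$-balanced.

*Proof:* By periodicity, take $k<M$. Summation by parts gives

$$s_k=\sum_{m=0}^{M-2}d_{k,m}\,M(\nabla\Psi_{m+1}-\nabla\Psi_m),\qquad d_{k,m}=\#\{l<k:\pi(l)>m\}-\frac{k(M-1-m)}M.$$

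The times $l<k$ split into at most $J$ aligned dyadic blocks. Bit reversal maps a block of length $2^j$ onto a full residue class modulo $M/2^j$, which contributes at most $1$ to $|d_{k,m}|$. Hence $|d_{k,m}|\le J$, and (8) follows. ∎

The exponent in (9) is therefore $O(\Delta_0\log^2M\sum_l\beta_l)$ for bit reversal. The sequential order has no such guarantee.

*Theorem 5:* There are absolute constants $M_0$ and $\kappa>0$ with the following property. Let $M\ge M_0$, $q=1$ and $0<c<1$, and let $D,\Gamma$ be positive multiples of the identity. For some $\Delta_0>0$, there are a smooth, strongly convex, $(0,\Delta_0)$-regular problem on $\mathbb R^5$ and an initial point for which the sequential order gives, for all large $k$,

$$\Psi(x_k)-\Psi(\hat x)\ge\exp\Big(\kappa M\Delta_0\sum_{l<k}\beta_l\Big).$$

*Proof:* See Appendix C. ∎

## VI. Conclusion and Discussion

Table II summarizes the unconstrained results. Convergence can be secured by rapid relaxation, as in [1], or by slower relaxation together with a momentum step shortened by the factor $M/2$. The second choice gives rates faster than $1/n$, and the factor cannot be reduced.

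**TABLE II. Cost error for smooth convex subsets in a fixed cyclic order**

| Relaxation | $1\le q<M/2$ | $q\ge M/2$ |
|---|---|---|
| $0\le c\le1/2$ | can diverge | not decided here |
| $1/2<c<1$ | can diverge | $O(k^{-\min\{2-c,2c\}})$ |
| $c=1$ | not decided here | $O(k^{-1})$ |
| $1<c<2$ | $O(k^{c-2})$ | $O(k^{c-2})$ |

These are worst-case results, and the counterexamples are not PWLS costs from a scanner. We have not estimated $S_0$ and $\Delta_0$ for particular geometries or run experiments. Theorems 1 and 2 do not track how their constants depend on $M$. Full-gradient and variance-reduced methods [4], [21] attain the better asymptotic rate $O(n^{-2})$, using gradient evaluations that Table I avoids.

## Appendix A: Proofs of Theorems 1 and 2

### A. Proof of Theorem 1

Translate so that $\hat x=0$ and $\Psi(0)=0$. Constants $C,\kappa>0$ may change from line to line but do not depend on $k$ or $K$. In estimates, powers of $k$ stand for powers of $k+1$. Terms involving negative times are zero.

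Put $p=\max\{c,2-2c\}$ and $N_k=(q\Gamma_k)^{-1}$, with $N_{-1}=N_0$. The diagonal entries of $N_k$ are nonincreasing, have exact order $k^{-c}$, and have increments $O(k^{-c-1})$. Define

$$e_k=\nabla f_k(0),\quad r_k=g_k-e_k,\quad B_k(x)=f_k(x)-f_k(0)-\langle e_k,x\rangle,\quad\phi_k=B_k(z_k).$$

Any $M$ consecutive $e_k$ sum to zero. The functions $B_k$ are nonnegative, and any $M$ consecutive ones average to $\Psi$.

*1) Comparison with the previous visit.* Since $f_{k-M}=f_k$, inequality (3) gives $\|r_k\|^2\le2L\phi_k$ and

$$\phi_k\le\langle r_k,z_k\rangle-\frac{\|r_k\|^2}{2L},\qquad\phi_k-\phi_{k-M}\le\langle r_k,z_k-z_{k-M}\rangle-\frac{\|r_k-r_{k-M}\|^2}{2L},\tag{10}$$

the second for $k\ge M$. Set

$$\delta_k=T_k-T_{k-M},\qquad\theta_k=\frac{t_k}{\delta_k},\qquad\bar z_k=\frac{T_kz_k-T_{k-M}z_{k-M}}{\delta_k}.$$

Lemma 1 gives $\theta_k=1/M+O(k^{-1})$ and $\theta_{k+M}-\theta_k=O(k^{-2})$.

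Multiply the inequalities in (10) by $t_k$ and $\theta_kT_{k-M}$, respectively, and sum over $k<K$. The function values appear as $\theta_k(T_k\phi_k-T_{k-M}\phi_{k-M})$, so they telescope up to errors $O(\phi_k)$. Thus

$$\kappa\mathcal D_K\le\sum_{k<K}t_k\langle r_k,\bar z_k\rangle+C\sum_{k<K-M}\phi_k,\tag{11}$$

where

$$\mathcal D_K\triangleq\sum_{k=K-M}^{K-1}T_k\phi_k+\sum_{k<K}\big(t_k\|r_k\|^2+T_{k-M}\|r_k-r_{k-M}\|^2\big).$$

*2) Expansion of $\bar z_k$.* By (5),

$$\delta_k\bar z_k=\sum_{j=k-M+1}^k\Big[t_j\Big(z_0-N_{j-1}\sum_{l<j}t_lg_l\Big)-qT_{j-1}N_{j-1}g_{j-1}\Big].\tag{12}$$

Substitute $g=e+r$, and let $b_k$ be the contribution of $e$ to $\bar z_k$. Let $\tilde e_j$ be the periodic, mean-zero sequence with $\tilde e_{j+1}-\tilde e_j=e_j$. Two summations by parts and Lemma 1 give $\sum_{l<j}t_le_l=t_j\tilde e_j+O(1)$.

Across the window in (12), the matrices $t_j^2N_{j-1}$ and $T_{j-1}N_{j-1}$ vary by $O(k^{1-c})$. Both $\tilde e$ and $e$ sum to zero over a period. Hence $b_k=O(k^{-c})$.

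With $P_k=\sum_{l<k}t_lr_l$, collecting the remaining terms gives

$$\bar z_k=b_k+z_0-\bar N_kP_k+\sum_{i=1}^M\Big[\Big(1-\frac{i+q}M\Big)N_k+O(k^{-c-1})\Big]t_{k-i}r_{k-i},\tag{13}$$

where $\bar N_k=\delta_k^{-1}\sum_{j=k-M+1}^kt_jN_{j-1}$. Advancing this window removes its largest matrix and adds a smaller one, so $\bar N_k$ is nonincreasing. Expanding $\|P_{k+1}\|_{\bar N_k}^2$ and summing therefore yields

$$\sum_{k<K}\langle t_kr_k,z_0-\bar N_kP_k\rangle\le\langle P_K,z_0\rangle-\tfrac12\|P_K\|_{\bar N_{K-1}}^2+\tfrac12\sum_{k<K}\|t_kr_k\|_{\bar N_k}^2.\tag{14}$$

The first two terms on the right total at most $CK^c-\kappa K^{-c}\|P_K\|^2$.

*3) The quadratic form.* Let $a_k=t_kN_k^{1/2}r_k$ for $0\le k<K$, and $a_k=0$ for all other integers $k$. On square-summable sequences, define

$$(\mathsf Za)_k=a_{k-1},\qquad\mathsf H=\frac1M\sum_{i=1}^M\mathsf Z^i,\qquad\mathsf G=\sum_{i=0}^{M-1}\Big(1-\frac iM\Big)\mathsf Z^i.$$

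Up to $O(\sum_kk^{-1}\|a_k\|^2)$, the last sums in (13) and (14) contribute the following to (11):

$$\begin{aligned}\tfrac12\|a\|^2+\sum_{i=1}^M\Big(1-\frac{i+q}M\Big)\langle a,\mathsf Z^ia\rangle&=\frac M2\|\mathsf Ha\|^2-q\langle a,\mathsf Ha\rangle\\&=\Big(\frac M2-q\Big)\|\mathsf Ha\|^2+\frac qM\langle\mathsf Ga,(I-\mathsf Z^M)a\rangle.\end{aligned}\tag{15}$$

The second equality uses $I-\mathsf H=(I-\mathsf Z)\mathsf G$ and $(I-\mathsf Z^{-1})\mathsf H=-(I-\mathsf Z^M)/M$. This identity is the source of the threshold. Combining (11)–(15) gives

$$\begin{aligned}&\kappa\mathcal D_K+\kappa K^{-c}\|P_K\|^2+\Big(q-\frac M2\Big)\|\mathsf Ha\|^2\\&\quad\le CK^c+\frac qM\langle\mathsf Ga,(I-\mathsf Z^M)a\rangle+C\sum_{k<K}\big(k^{-c}t_k\|r_k\|+k^{-1}\|a_k\|^2\big)+C\sum_{k<K-M}\phi_k.\end{aligned}\tag{16}$$

*4) Absorption.* For $k<K$,

$$a_k-a_{k-M}=t_{k-M}N_{k-M}^{1/2}(r_k-r_{k-M})+O(k^{-c/2})r_k.$$

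For $K\le k<K+M$, use $\|r_{k-M}\|^2\le2L\phi_{k-M}$. Together these give

$$\sum_{k\ge0}k^c\|a_k-a_{k-M}\|^2\le C\mathcal D_K.\tag{17}$$

Since $\mathsf G$ has finitely many lags, Young's inequality bounds the inner product in (16) by $\varepsilon\mathcal D_K+C_\varepsilon\sum_kk^{-c}\|a_k\|^2$, for any $\varepsilon>0$. Similarly,

$$k^{-c}t_k\|r_k\|\le\varepsilon t_k\|r_k\|^2+C_\varepsilon k^{1-2c}.$$

Fix $\varepsilon$ small. We have $\|a_k\|^2\le Ck^{1-c}t_k\|r_k\|^2$. Because $c>1/2$, it follows that $(k^{-c}+k^{-1})\|a_k\|^2=o(1)\,t_k\|r_k\|^2$. These terms are absorbed by $\mathcal D_K$, apart from finitely many that contribute a constant.

If $q\ge M/2$, discard the $\mathsf Ha$ term. If $c>1$, absorb it in the same way, using $\|\mathsf Ha\|\le\|a\|$. Since $\phi_k\le\mathcal D_{k+1}/T_k$, we obtain

$$\mathcal D_K+K^{-c}\|P_K\|^2\le CK^p+C\sum_{1\le j<K}j^{-2}\mathcal D_j.$$

The discrete Gronwall inequality gives $\mathcal D_K=O(K^p)$, and then $\|P_K\|^2=O(K^{p+c})$.

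*5) Return to $\Psi$.* We now have $\phi_k=O(k^{p-2})$ and $\|r_k\|=O(k^{(p-1)/2})$. Since $1-c\le p/2$ and $c>1/2$,

$$v_k=z_0-N_{k-1}(P_k+O(k))=O(k^{p/2}),\qquad x_{k+1}-z_k=-qN_kg_k=O(k^{p/2-1}).$$

Summation by parts gives $\sum_{j<k}T_jN_je_j=O(k^{2-c})$. Cauchy–Schwarz gives $\sum_{j<k}T_jN_jr_j=O(k^{2-c+p/2})$. Summing (5) therefore shows that $z_k=O(k^{p/2})$, and (5) itself then gives $z_k-z_{k-1}=O(k^{p/2-1})$.

By smoothness, $B_j(x)\le2\phi_j+L\|x-z_j\|^2$. Hence

$$\Psi(x_{k+1})=\frac1M\sum_{j=k-M+1}^kB_j(x_{k+1})=O(k^{p-2}).\qquad∎$$

### B. Proof of Theorem 2

Call $k$ *proximal* if $k\equiv M-1\pmod M$. At these indices, take

$$e_k=-\sum_{m<M-1}\nabla f_m(0)\in\partial f_k(0),\qquad\phi_k=B_k(x_{k+1}).$$

By (7), $g_k\in\partial f_k(x_{k+1})$. Thus (10) holds without its quadratic terms, with $z_j$ replaced by $x_{j+1}=z_j-qN_jg_j$. We account for both changes.

First, $\bar z_k$ acquires the term $-q(T_kN_kg_k-T_{k-M}N_{k-M}g_{k-M})/\delta_k$. Its $e$ part is $O(k^{-c})$ and joins $b_k$. Split $a=a^{\rm s}+a^{\rm p}$ into its smooth and proximal indices. The $r$ part adds

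$$-\frac qM\langle a^{\rm p},(I-\mathsf Z^M)a^{\rm p}\rangle+O\Big(\sum_kk^{-1}\|a_k\|^2\Big)$$

to the right side of (16).

The operator $\mathsf G-I$ has only the lags $1,\dots,M-1$. The new term therefore cancels exactly the part of the inner product in (16) that is quadratic in $a^{\rm p}$. What remains of that inner product is

$$\langle\mathsf Ga,(I-\mathsf Z^M)a^{\rm s}\rangle-\langle\mathsf Z^{-M}\mathsf G(I-\mathsf Z^M)a^{\rm s},a^{\rm p}\rangle.$$

Bounding this as in Step 4 requires (17) only for $a^{\rm s}$, where it still holds.

Second, we must recover the terms $t_k\|r_k\|^2$ at proximal indices. We have $a_k=M(\mathsf Ha)_{k+1}-\sum_{i=1}^{M-1}a_{k-i}$. Since $c<1$, this gives

$$t_k\|r_k\|^2\le C\Big(\|(\mathsf Ha)_{k+1}\|^2+\sum_{i=1}^{M-1}t_{k-i}\|r_{k-i}\|^2\Big).$$

The indices $k-i$ are smooth. Because $q>M/2$, the $\mathsf Ha$ term in (16) restores the missing terms, after $\kappa$ is decreased.

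Steps 4 and 5 now apply. In the final display, take $k$ proximal, so that $B_k(x_{k+1})=\phi_k$ needs no smoothness. ∎

## Appendix B: Proof of Theorem 4

Again take $\hat x=0$ and $\Psi(0)=0$. All constants here are absolute. Define

$$\xi_l=g_l-\nabla\Psi(z_l),\qquad y_l=z_l+\frac{t_l}{T_l}(v_{l+1}-v_l),\qquad m_l^2=\|y_l-x_{l+1}\|^2+\|x_{l+1}-z_l\|^2.$$

The point $y_l=(T_{l-1}x_l+t_lv_{l+1})/T_l$ lies in $\mathcal X$.

*1) Estimate sequence.* We follow [4], [6], retaining the terms $m_l^2$. Majorization and the optimality of $x_{l+1}$ give

$$\Psi(x_{l+1})\le\Psi(z_l)+\langle g_l,y_l-z_l\rangle+\tfrac12\|y_l-z_l\|_{\Gamma_l}^2-\frac{m_l^2}{2\beta_l}-\langle\xi_l,x_{l+1}-z_l\rangle.$$

Convexity gives $T_l\Psi(z_l)\le T_{l-1}\Psi(x_l)+t_l\langle g_l-\xi_l,v_l\rangle$.

The point $v_{l+1}$ minimizes $\Phi_l(v)=\sum_{i\le l}t_i\langle g_i,v\rangle+\frac q2\|v-z_0\|_{\Gamma_l}^2$ over $\mathcal X$. Strong convexity and $\Gamma_l\succeq\Gamma_{l-1}$ imply

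$$\begin{aligned}\Phi_l(v_{l+1})&\ge\Phi_{l-1}(v_l)+t_l\langle g_l,v_{l+1}\rangle+\tfrac q2\|v_{l+1}-v_l\|_{\Gamma_{l-1}}^2,\\ \Phi_k(v_{k+1})&\le\tfrac q2\|z_0\|_{\Gamma_k}^2-\tfrac q2\|v_{k+1}\|_{\Gamma_k}^2.\end{aligned}$$

Multiply the bound on $\Psi(x_{l+1})$ by $T_l$ and sum. Using $t_l^2\Gamma_l\preceq T_l\Gamma_{l-1}$, $q\ge1$ and $\Phi_{-1}(v_0)=0$, we get

$$\begin{aligned}&T_k\Psi(x_{k+1})+\tfrac12\|v_{k+1}\|_{\Gamma_k}^2+\sum_{l\le k}\frac{T_lm_l^2}{2\beta_l}\\&\quad\le\tfrac q2\|z_0\|_{\Gamma_k}^2+\sum_{l\le k}\big(T_l\|\xi_l\|m_l-t_l\langle\xi_l,v_l\rangle\big).\end{aligned}\tag{18}$$

*2) Size of the iterates.* Put

$$E_k=\max_{j\le k}\Big\{T_{j-1}\Psi(x_j)+\tfrac14\|v_j\|_{\Gamma_{j-1}}^2+\sum_{l<j}\frac{T_lm_l^2}{4\beta_l}\Big\},\qquad\rho_k=\sqrt{\beta_kE_k}.$$

Since $c<2$, we have $T_j\beta_j\le CT_k\beta_k$ for $j\le k$. Hence $t_j\|v_j\|$ and $T_{j-1}m_{j-1}$ are at most $Ct_k\rho_k$. Summing (5) and then using line 6 gives

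$$\|v_k\|+\|z_k\|\le C\rho_k,\qquad t_k\|z_k-x_k\|+t_k\|z_k-z_{k-1}\|\le C\rho_k,$$

the second for $k\ge1$. Let $\sigma_k=\max_j\|s_j(z_k)\|$. Apply (8), comparing $z_k$ with $x_k$, or with $\hat x$ when $k=0$. This yields

$$T_k\sigma_k^2\le C(T_kS^2+\Delta E_k+\Delta^2\rho_k^2).\tag{19}$$

*3) Summation by parts.* Set $U_0=0$ and $U_{l+1}=t_l\langle s_{l+1}(z_l),v_{l+1}\rangle$. Then

$$t_l\langle\xi_l,v_l\rangle=U_{l+1}-U_l+t_l\langle s_{l+1}(z_l),v_l-v_{l+1}\rangle-\langle t_ls_l(z_l)-t_{l-1}s_l(z_{l-1}),v_l\rangle.$$

Also, $\|\xi_l\|\le2\sigma_l$ and $t_l\|v_{l+1}-v_l\|\le2T_lm_l$. The last sum in (18) is therefore at most

$$t_k\sigma_k\|v_{k+1}\|+\sum_{l\le k}\big(4T_l\sigma_lm_l+C\sigma_l\rho_l+C\Delta\rho_l^2\big).$$

Apply Young's inequality, absorbing half of each quadratic term on the left of (18). Use $\sigma_l\rho_l\le\beta_lT_l\sigma_l^2+E_l/T_l$ and (19). The resulting upper bound is nondecreasing in $k$, so

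$$E_{k+1}\le\tfrac q2\|z_0\|_{\Gamma_k}^2+CS^2\sum_{l\le k}\beta_lT_l+C\sum_{l\le k}\big(\Delta\beta_l+\Delta^2\beta_l^2+T_l^{-1}\big)E_l.$$

Finally, $\sum_lT_l^{-1}\le C$ and $1+Cu+Cu^2\le e^{C'u}$ for $u\ge0$. The discrete Gronwall inequality proves (9). ∎

## Appendix C: Proofs of Theorems 3 and 5

Write $D=dI$ and regard $\eta_k=(q\Gamma_k)^{-1}$ as a scalar. We may assume $L\le d$, so that $L$-smoothness implies (2). We first prescribe a trajectory and then construct functions that produce it.

### A. An Expanding Spiral

Identify $\mathbb R^4$ with $\mathbb C^2$ and put $\Omega=\operatorname{diag}(1,\sqrt2)$. For $\lambda,\nu>0$, let $\omega_k=\sqrt{\lambda\eta_k}$ and

$$w_0=0,\qquad w_1=(1,1),\qquad w_{k+1}=\exp(\nu\omega_k^2I+\mathrm i\omega_k\Omega)\,w_k\quad(k\ge1).$$

Without constraints, the coefficient of $g_k$ in $z_{k+1}$ is a nonzero scalar. There is thus a unique sequence $g_k$ for which lines 4–6 give $z_k=w_k$.

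Since $c<1$, we have $k\omega_k^2\to\infty$. Below, $o(1)$ denotes a quantity that is as small as desired for all large $k$. When $c=0$, this also requires choosing $\lambda$ small. In either case, $\omega_k=o(1)$.

*Lemma 3:* We have $g_k=\lambda\Omega^2w_k+\epsilon_k$, where

$$\big\|\epsilon_k+\mathrm i\lambda\omega_k(q\Omega^3+2\nu\Omega)w_k\big\|=o(1)\,\lambda\omega_k\|w_k\|.\tag{20}$$

Uniformly over $j\ge0$ with $|j-k|\ge M$,

$$\|\Omega(w_j-w_k)\|\ge(M-o(1))\,\omega_k\|\Omega^2w_k\|.\tag{21}$$

*Proof:* Put $h_k=\eta_kg_k$. Lines 4–6 give

$$v_{k+1}=\alpha_k^{-1}v_k-t_kh_k,\qquad v_{k+1}=w_{k+1}+\frac{T_k}{t_{k+1}}(w_{k+1}-w_k+qh_k).$$

By Lemma 1, $T_k/t_{k+1}=t_k+O(1)$. Eliminating $v$ and dividing by $t_k$ gives, for large $k$,

$$(q+1)h_k-qh_{k-1}=-(w_{k+1}-2w_k+w_{k-1})+O\Big(\frac{\|h_k\|+\|h_{k-1}\|+\omega_k\|w_k\|}k\Big).$$

Let $\zeta_k=(\omega_k^4+\omega_k/k)\|w_k\|$ and

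$$h_k^\circ=\big(\omega_k^2\Omega^2-\mathrm i\omega_k^3(q\Omega^3+2\nu\Omega)\big)w_k.$$

By Taylor expansion, both $(q+1)h_k^\circ-qh_{k-1}^\circ$ and $-(w_{k+1}-2w_k+w_{k-1})$ equal

$$(\omega_k^2\Omega^2-2\mathrm i\nu\omega_k^3\Omega)w_k+O(\zeta_k).$$

Consequently,

$$\|h_k-h_k^\circ\|\le\Big(\frac q{q+1}+O(k^{-1})\Big)\|h_{k-1}-h_{k-1}^\circ\|+C\zeta_k,$$

with $C$ depending only on $q$ and $\nu$. Since $\zeta_{k-1}\le(1+O(k^{-1}))\zeta_k$, we get $\limsup_k\|h_k-h_k^\circ\|/\zeta_k\le C(q+1)$. Division by $\eta_k=\omega_k^2/\lambda$ proves (20).

For (21), the case $j=0$ follows from $\omega_k=o(1)$. Otherwise write $w_j=e^{\rho+\mathrm i\theta\Omega}w_k$, where $\theta$ and $\rho$ are the signed sums of $\omega_l$ and $\nu\omega_l^2$ between the two indices. Put $\Theta=\max\{1,2M/\nu\}$. There are three cases.

- **$|\theta|\le1$.** Here $|\theta|\ge(M-o(1))\omega_k$. For $b\in\{1,\sqrt2\}$, we have $|e^{\rho+\mathrm ib\theta}-1|\ge|\sin b\theta|\ge(M-o(1))b\omega_k$.
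- **$|\theta|\ge\Theta$.** We have $\omega_l\ge(1-o(1))\omega_k$ for all $l\le k+2\Theta/\omega_k$. Hence $|\rho|\ge(2M-o(1))\omega_k$. Each coordinate has relative displacement at least $1-e^{-|\rho|}\ge(2M-o(1))\omega_k$.
- **$1<|\theta|<\Theta$.** Since $\sqrt2$ is irrational, $(e^{\mathrm i\theta},e^{\mathrm i\sqrt2\theta})$ stays a fixed positive distance from $(1,1)$. Both coordinates of $w_k$ have the same modulus, and $|e^{\rho+\mathrm i\varphi}-1|\ge|\sin(\varphi/2)|$. Thus $\|w_j-w_k\|$ is at least a fixed positive multiple of $\|w_k\|$.

Each case implies (21). ∎

### B. Starting From Rest

Let $\chi$ be a smooth cutoff, supported in the unit ball and equal to $1$ near zero.

*Lemma 4:* Suppose $F_0,\dots,F_{M-1}$ are differentiable, $\nabla F_m(0)=0$, and $\nabla F_{k\bmod M}(w_k)=g_k$ for all $k\ge k_1$. For all but countably many $\mu\in(0,d/2]$, there are functions

$$f_m(u,w)=\tfrac\mu2u^2+F_m(w)+Q_m(u,w)$$

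on $\mathbb R^5$ and an initial point such that the $w$ component of $z_k$ equals $w_k$ for every $k$. Each $Q_m$ vanishes near zero, and its Hessian can be made uniformly as small as desired.

*Proof:* Let $u_k$ be the $z$ iterates for the scalar function $\mu u^2/2$, starting from $1$. Theorem 4 with $S=\Delta=0$ shows that the corresponding $x$ iterates $(1-\mu/\Gamma_k)u_k$ tend to zero. Hence $u_k\to0$.

Each $u_k$ is a polynomial in $\mu$ of exact degree $k$. Outside a countable set of $\mu$, the values $u_k$ are therefore distinct and nonzero. There is then an $r>0$ such that every $u_k$ with $k<k_1$ is farther than $2r$ from zero and from all other $u_j$. Define

$$Q_m(u,w)=\sum_{k<k_1,\ k\equiv m}\langle g_k-\nabla F_m(w_k),w-w_k\rangle\,\chi\Big(\frac{(u-\Lambda u_k,\ w-w_k)}{\Lambda r}\Big),$$

where congruences are modulo $M$. Its Hessian is $O(1/\Lambda)$ as $\Lambda\to\infty$. For every $k$, the gradient of $f_{k\bmod M}$ at $(\Lambda u_k,w_k)$ is $(\mu\Lambda u_k,g_k)$. Starting from $(\Lambda,0)$, induction gives $z_k=(\Lambda u_k,w_k)$. ∎

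If the $F_m$ are strongly convex, then so are the $f_m$ for large $\Lambda$, and all are minimized at zero. For large $k$, we have $\|x_{k+1}\|\ge\|w_k-qh_k\|\ge\|w_k\|/2$. Therefore

$$\Psi(x_{k+1})-\Psi(0)\ge C^{-1}\exp\Big(2\nu\lambda\sum_{l<k}\eta_l\Big).\tag{22}$$

### C. Proof of Theorem 3

We use the smooth convex interpolation theorem [22], which holds for arbitrary index sets [23]. It states that if triples $(w_k,g_k,V_k)$ satisfy

$$V_j\ge V_k+\langle g_k,w_j-w_k\rangle+\frac{\|g_j-g_k\|^2}{2L'}\quad\text{for all }j,k,$$

then some convex $L'$-smooth function has value $V_k$ and gradient $g_k$ at each $w_k$.

Since $q<M/2$, we can fix $\nu>0$ and $\vartheta$ with $(q+2\nu)/M<\vartheta<1/2$. For subset $m$, take the triple $(0,0,0)$ together with

$$\big(w_k,\ g_k,\ \tfrac\lambda2\|\Omega w_k\|^2\big),\qquad k\ge k_1,\quad k\equiv m.$$

Choose $k_1$ large, after choosing $\lambda$ small if $c=0$. By (20) and (21), any two distinct points in this family satisfy

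$$\|\Omega^{-1}\epsilon_k\|\le\vartheta\lambda\|\Omega(w_j-w_k)\|,$$

with $\epsilon=0$ at the origin. Put $\sigma=(\frac12-\vartheta)\lambda$. Then

$$V_j-V_k-\langle g_k,w_j-w_k\rangle=\tfrac\lambda2\|\Omega(w_j-w_k)\|^2-\langle\epsilon_k,w_j-w_k\rangle\ge\sigma\|w_j-w_k\|^2,$$

and $\|g_j-g_k\|\le4\lambda\|w_j-w_k\|$.

Subtract the quadratic $\frac\sigma2\|w\|^2$ from the data. The result satisfies the interpolation condition with $L'=25\lambda^2/\sigma$. Interpolate and add the quadratic back. This gives $\sigma$-strongly convex functions $F_m$, which are $L/2$-smooth when $\lambda$ is small enough.

Apply Lemma 4 with $\mu\le L/2$. Since $\sum_{l<k}\eta_l$ has order $k^{1-c}$, (22) proves the theorem. ∎

### D. Proof of Theorem 5

Take $L=d$, $\lambda=d/10$ and $\nu=\kappa_0M$, where $\kappa_0$ is a small absolute constant. Set

$$\varrho_k=\tfrac14M\omega_k\|w_k\|,\qquad\psi_k(w)=\langle\epsilon_k,w-w_k\rangle\,\chi\Big(\frac{w-w_k}{\varrho_k}\Big),$$

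$$F_m(w)=\tfrac\lambda2\|\Omega w\|^2+\sum_{k\ge k_1,\ k\equiv m}\psi_k(w),$$

where $k_1$ is a large multiple of $M$. By (21), the supports within each sum are disjoint and avoid zero. Thus $F_m$ has the gradients required by Lemma 4. By (20),

$$\|\nabla^2\psi_k\|\le C\|\epsilon_k\|/\varrho_k\le C'\lambda(1+\nu)/M\le\lambda/2$$

for suitable absolute $\kappa_0$ and $M_0$. Hence each $F_m$ is $\lambda/2$-strongly convex and $5\lambda/2$-smooth.

Consecutive terms $\psi_k$ have nearly the same parameters:

$$\|w_{k+1}-w_k\|\le C\varrho_k/M,\qquad\varrho_{k+1}/\varrho_k\to1,\qquad\|\epsilon_{k+1}-\epsilon_k\|=o(\|\epsilon_k\|).$$

For large $k_1$, it follows that $\|\nabla^2(\psi_{k+1}-\psi_k)\|\le C\lambda/M$. Pair these terms in $F_{m+1}-F_m$. Each point lies in the supports of at most two pairs, so $\|\nabla^2(F_{m+1}-F_m)\|\le C\lambda/M$.

Apply Lemma 4 with $\mu\in[\lambda,2\lambda]$ and $\|\nabla^2Q_m\|\le\lambda/(4M)$, and put $\Psi_m=f_m/M$. The maps $M(\nabla f_{m+1}-\nabla f_m)$ are $C\lambda$-Lipschitz and vanish at zero. Also, $\Psi(x)-\Psi(0)\ge\lambda\|x\|^2/8$. The subsets are therefore $(0,\Delta_0)$-regular, with $\Delta_0$ an absolute multiple of $\lambda$.

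Finally, $\eta_l/\beta_l\to1$ and $\sum_l\beta_l=\infty$, so (22) gives the stated bound. ∎
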